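\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand*\bmu{\boldsymbol{\mu}}
\newcommand*\btheta{\boldsymbol{\theta}}
\newcommand*\bSigma{\boldsymbol{\Sigma}}
\newcommand*\R{\mathbb{R}}
\newcommand*\E{\mathbb{E}}
\newcommand*\F{\mathcal{F}}
\newcommand*\KL{\mathrm{KL}}
\newcommand*\dd{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Sharp Approximate Equivalence between Penalties and Dependent Priors in Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \sloppy
\maketitle

\begin{abstract}
In variational inference, few penalties are exactly equal, up to an additive constant, to a Kullback--Leibler divergence to a prior. With smooth posteriors of fixed shape, the $\mathcal{L}^1$ penalty is excluded, and a separable penalty can only come from a product prior. We determine how much of this rigidity survives when a small error is allowed. With $N$ parameters, every penalty in a broad separable class is matched uniformly up to $o(N)$ if, and only if, the additive constant per parameter reaches a channel capacity. For non-smooth penalties this requires a dependent prior. For Gaussian posteriors of variance $\sigma^2$, the penalty $\lambda\|\cdot\|_1$ and a large constant $K$ above the threshold, the least error over all priors is equivalent to $B_1\lambda\sigma N/\sqrt{2\ln K}$, where $B_1=0.2801\ldots$ is Bernstein's constant.
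\end{abstract}

\section{Introduction}

A regularizer is often justified by reading it as a prior. In Variational Inference (VI), one trains the mean $\bmu\in\R^N$ of a distribution $\beta_{\bmu}$ over the parameters $\btheta$ of a model, by minimizing:
\begin{align*}
\mathcal{L}(\bmu)=-\E_{\btheta\sim\beta_{\bmu}}\ln p_{\btheta}(\mathcal{D})+r(\bmu),
\end{align*}
where $\mathcal{D}$ is the dataset and $r$ the penalty. This loss is that of VI with prior $\alpha$ when:
\begin{align}
\forall\bmu,\qquad \KL(\beta_{\bmu}\|\alpha)=r(\bmu)+K \label{eq:exact}
\end{align}
for some constant $K$, which we call the \emph{offset}.

\citet{wco} solved Eqn.~\eqref{eq:exact} by deconvolution. They found that, among log-tempered priors, the solution is unique if it exists (their Corollary~1), that it is a product when $r(\bmu)=\sum_i\rho(\mu_i)$ (their Corollary~2), and that it does not exist when $\beta_{\bmu}$ is smooth and $r$ is the $\mathcal{L}^1$ penalty (their Proposition~2).

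\paragraph{By how much does a penalty fail to be Bayesian?}
Suppose that Eqn.~\eqref{eq:exact} only has to hold up to an error $\epsilon$, uniformly in $\bmu$. The penalized loss then still bounds the evidence:
\begin{align*}
-\ln\int p_{\btheta}(\mathcal{D})\,\alpha(\btheta)\dd\btheta\;\le\;\mathcal{L}(\bmu)+K+\epsilon .
\end{align*}
The offset does not move the minimizers of $\mathcal{L}$, but it is paid in this bound, and in any description length or generalization bound containing the $\KL$ term. So we ask for the least error $\Delta_N(K)$ that a prior can achieve with offset at most $K$.

\paragraph{Should a separable penalty be matched by a product prior?}
The exact theory suggests so. We show that product priors are in fact far from optimal. They pay for accuracy once per coordinate, whereas a dependent prior can use the same offset for all coordinates at once.

Our contributions are the following:
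\begin{enumerate}
\item for general smooth families and separable penalties, $\Delta_N(kN)/N$ tends to $\max(C-k,0)$, where $C$ is a channel capacity (Theorem~\ref{thm:capacity});
\item for the Gaussian family and the penalties $\lambda\sum_i|\mu_i|^p$ with $0<p\le1$, we find $\Delta_N(K)$ above this threshold with its exact leading constant, uniformly in the dimension (Theorem~\ref{thm:sharp}); the lower bound holds for all priors;
\item in that setting the optimal error is equivalent to $N\Delta_1(K)$, while product priors achieve exactly $N\Delta_1(K/N)$ (Proposition~\ref{prop:product});
\item the uniqueness and the product form of the exact prior can be destroyed by an error exponentially small in $N$ (Corollary~\ref{cor:cos});
\item separability is needed: some norm within a factor $2$ of $\|\cdot\|_1$ has an error linear in $N$, even with an exponentially large offset (Proposition~\ref{prop:norm}).
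\end{enumerate}

\paragraph{Outline.}
After reviewing earlier work in Section~\ref{sec:related}, we fix the setting in Section~\ref{sec:setting}. Section~\ref{sec:main} contains the two theorems and the comparison with product priors. Examples are treated in Section~\ref{sec:examples}. Section~\ref{sec:discussion} deals with learned covariances and with the limits of the results.

\section{Related Work}\label{sec:related}

The closest work is that of \citet{wco}, whose assumptions on the variational family and whose deconvolution viewpoint we adopt. Their results concern the exact identity \eqref{eq:exact}. Earlier, \citet{kaban} observed that Bayesian averaging removes the sparsity induced by a Laplace prior, and \citet{gribonval} showed that the prior attached to a penalty depends on the estimator. We know of no previous bound on the trade-off between error and offset.

In the Minimum Description Length literature, \citet{barron} and \citet{chatterjee} prove that suitable $\mathcal{L}^1$-penalized likelihoods dominate the length of a two-stage code. This is a one-sided requirement, while ours is two-sided. In channel coding, Eqn.~\eqref{eq:exact} appears in the condition for an input distribution to be optimal for the cost $r$, with $\alpha$ the output distribution \citep{gastpar}. This explains why a capacity enters our results.

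Technically, we owe most to the estimation of non-smooth functionals. \citet{lepski} combined approximation theory, unbiased estimation of the approximant, and lower bounds from two nearly indistinguishable mixtures. For estimating $\|\bmu\|_1/N$ under Gaussian noise, \citet{cailow} found the sharp risk for bounded means, which involves Bernstein's constant. For unbounded means they found the order $1/\sqrt{\ln N}$ of the error, without the constant. A negative log-prior is also an estimator of the penalty, but it is judged differently: only its bias counts, and it is constrained only from below, by the normalization of the prior.

To exploit this, we put a Riesz product \citep[Chap.~V]{zygmund} in the log-prior. Products of independent nonnegative factors are also a known device for nonnegative unbiased estimation \citep{jacob}. The kernel of Lemma~\ref{lem:deconv} is a standard deconvolution kernel \citep{stefanski}, and Proposition~\ref{prop:norm} rests on a pointwise form of the soft-covering argument of \citet{wyner}.

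\section{Variational Inference with an Offset}\label{sec:setting}

We use the mean-field family $\beta_{\bmu}(\btheta)=\prod_{i=1}^N\beta(\theta_i-\mu_i)$ and denote by $\E_{\bmu}$ the expectation under $\beta_{\bmu}$.

\begin{assumption}\label{as:family}
The probability density $\beta$ on $\R$ is centered and belongs to the Schwartz class, and its Fourier transform $\F\beta$ has no zero. Its entropy is denoted by $h$.
\end{assumption}

A \emph{prior} is any probability density $\alpha$ on $\R^N$. It \emph{realizes} $r$ with error $\epsilon$ and offset $K'$ if:
\begin{align*}
\forall\bmu\in\R^N,\qquad \left|\KL(\beta_{\bmu}\|\alpha)-r(\bmu)-K'\right|\le\epsilon .
\end{align*}
We define $\Delta_N(K)$ as the infimum of such $\epsilon$ over all priors and all $K'\le K$. Restricting to product priors defines $\Delta_N^{\otimes}(K)$. Priors with a singular part would bring nothing, since removing that part and renormalizing only lowers the offset.

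Let $U=-\ln\alpha$, and write $y_\pm=\max(\pm y,0)$. By Jensen's inequality, $\E_{\bmu}U_-\le\E_{\bmu}\ln(1+\alpha)\le N\ln(1+\|\beta\|_\infty)$. Therefore, with $c_\beta=|h|+2\ln(1+\|\beta\|_\infty)$:
\begin{align}
\KL(\beta_{\bmu}\|\alpha)=\E_{\bmu}U-Nh,\qquad
\E_{\bmu}|U|\le\KL(\beta_{\bmu}\|\alpha)+c_\beta N. \label{eq:basic}
\end{align}

Except in Lemma~\ref{lem:mixtures} and Section~\ref{sec:norm}, the penalty is separable in the following sense.

\begin{assumption}\label{as:penalty}
We have $r(\bmu)=\sum_i\rho(\mu_i)$ with $\rho(x)=ax^2+\rho_1(x)$, where $a\ge0$, the function $\rho_1\ge0$ is uniformly continuous, $\rho_1(0)=0$, and $\int e^{-\rho/2}<\infty$.
\end{assumption}

This covers the lasso, the elastic net, $|x|^p$ for $0<p\le1$, and continuous periodic penalties combined with weight decay.

Let $Tf(x)=\int f(x+z)\beta(z)\dd z$, that is, $Tf=f*\check\beta$ with $\check\beta(z)=\beta(-z)$. Uniform continuity gives $|\rho_1(x+z)-\rho_1(x)|\le c(1+|z|)$. As $\beta$ is centered, there are constants $d$ and $v$ such that:
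\begin{align}
\|T\rho-\rho\|_\infty\le d,\qquad
\int\big(\rho(x+z)-\rho(x)\big)^2\beta(z)\dd z\le v\,(1+\rho(x)). \label{eq:moments}
\end{align}
Here and below, $c$ is a positive constant that may change from line to line and does not depend on $N$ or $K$.

The \emph{capacity} of the pair $(\beta,\rho)$ is:
\begin{align}
C=\inf_q\,\sup_{x\in\R}\,\big[\KL(\beta_x\|q)-\rho(x)\big], \label{eq:capacity}
\end{align}
where $q$ ranges over probability densities on $\R$. Taking $x=0$ shows that $C\ge0$, and taking $q\propto e^{-\rho}$ that $C<\infty$. The name comes from the usual minimax expression for the largest value of ``mutual information minus cost'' of a channel, here the channel adding noise $\beta$. Only the definition \eqref{eq:capacity} is used below.

\section{Approximate Bayesian Interpretation of Penalties}\label{sec:main}

We first collect some facts on band-limited functions. We then give one construction of priors (Proposition~\ref{prop:construction}), which yields the upper bounds of both theorems. Product priors are studied last.

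\subsection{Reminder on Band-Limited Functions}

\paragraph{The spaces $\mathcal{B}_\tau$.}
Let $\mathcal{B}_\tau$ be the space of real continuous functions of polynomial growth whose Fourier transform, as a tempered distribution, is supported in $[-\tau,\tau]$. By the Paley--Wiener--Schwartz theorem, these are the real functions of polynomial growth that extend to entire functions of exponential type at most $\tau$. We set $D_\tau(\rho)=\inf_{g\in\mathcal{B}_\tau}\|\rho-g\|_\infty$.

Under Assumption~\ref{as:penalty}, $D_\tau(\rho)\to0$ as $\tau\to\infty$. Indeed, $ax^2\in\mathcal{B}_\tau$, and $\rho_1$ is the uniform limit of its convolutions with $\tau j(\tau\,\cdot)$, where $j\in\mathcal{B}_1$ is a Schwartz function of integral $1$.

\paragraph{Bernstein's constants.}
For $0<p\le1$, let $B_p=D_1(|\cdot|^p)$. By scaling:
\begin{align}
D_\tau\big(ax^2+\lambda|x|^p\big)=\lambda B_p\tau^{-p}. \label{eq:scaling}
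\end{align}
\citet{bernstein} proved that $B_p\in(0,\infty)$ and that it is the limit of $n^p$ times the error of best uniform approximation of $|x|^p$ on $[-1,1]$ by polynomials of degree $n$; see also \citet{revers}. One has $B_1=0.280169\ldots$ \citep{varga}.

\begin{lemma}\label{lem:deconv}
For each $\tau\ge1$, there exists $M_\tau<\infty$ such that:
\begin{enumerate}
\item every bounded $f\in\mathcal{B}_\tau$ equals $Tw$ for some $w$ with $\|w\|_\infty\le M_\tau\|f\|_\infty$;
\item every $g\in\mathcal{B}_\tau$ with $\|g-\rho\|_\infty\le\eta$ equals $T(\rho+b)$ for some $b$ with $\|b\|_\infty\le\eta+M_\tau(2\eta+d)$.
\end{enumerate}
If $\beta=\mathcal{N}(0,1)$, one can take $M_\tau=c\tau^2e^{(\tau+1)^2/2}$ with $c$ absolute.
\end{lemma}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-\tau-\frac12,\tau+\frac12]$ and to $0$ outside $[-\tau-1,\tau+1]$, with $|\chi'|\le4$. By Assumption~\ref{as:family}, $m=\chi/\F\check\beta$ is smooth with compact support, and $j=\F^{-1}m$ is a real Schwartz function. For $w=j*f$, we get $\F(Tw)=\chi\,\F f=\F f$. This proves the first point with $M_\tau=\|j\|_1$.

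For the second, apply the first to $f=g-Tg$, which is bounded by $2\eta+d$, and set $b=g-\rho+w$. Finally, the Cauchy--Schwarz inequality and Plancherel's identity give $\|j\|_1\le c(\|m\|_2+\|m'\|_2)$. In the Gaussian case $m(\xi)=\chi(\xi)e^{\xi^2/2}$, and the bound follows.
\end{proof}

\subsection{Main Results}

\paragraph{Construction of the prior.}
Lemma~\ref{lem:deconv} yields an accurate product prior, proportional to $\exp(-\sum_i(\rho+b)(\theta_i))$. But $b$ takes very negative values, which makes the normalizing constant, hence the offset, very large. We remove the excess mass by taking the minimum with a second product density, chosen to nearly achieve the capacity. The two log-densities must differ by bounded terms, which the next lemma ensures.

\begin{lemma}\label{lem:reference}
For each $\delta\in(0,1]$, there exists a measurable function $G$ such that:
\begin{align*}
\int e^{-\rho-G}\le1,\qquad T(\rho+G)\le\rho+h+C+\delta,\qquad \|G\|_\infty\le c\,\delta^{-2},
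\end{align*}
where $c$ depends only on $\beta$ and $\rho$.
\end{lemma}

\begin{proof}
Up to rescaling $\delta$, it is enough to treat $\delta\le\frac12$ and to obtain $c\delta$ instead of $\delta$ in the second inequality. Choose $q_0$ with $\KL(\beta_x\|q_0)\le\rho(x)+C+\delta$ for all $x$. Let $J=\int e^{-\rho/2}$, $q=(1-\delta)q_0+\delta e^{-\rho/2}/J$ and $W=-\ln q$. With $L=\ln((1+J)/\delta)$, we have:
\begin{align*}
TW\le\rho+h+C+3\delta,\qquad W\le\rho/2+L.
\end{align*}
Set $\Gamma_0=1+d+v+|h|$, $R=4(L+\Gamma_0)$, $\Gamma=2R+2(1+R)/\delta$, and:
\begin{align*}
G=\max(W-\rho,\,-\Gamma).
\end{align*}
Then $-\Gamma\le G\le L$ and $\rho+G\ge W$, which give the third and first inequalities. For the second, fix $x$, let $\theta\sim\beta_x$ and $y=\rho(\theta)-\rho(x)$. We use \eqref{eq:moments} and the bound $(\pm y-u)_+\le y^2/(4u)$ for $u>0$.

Suppose that $\rho(x)\ge R$. We have:
\begin{align*}
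G(\theta)\le\max\big(L-\rho(\theta)/2,\,-\Gamma_0\big)
=-\Gamma_0+\tfrac12\big(R/2-\rho(\theta)\big)_+
\le-\Gamma_0+\tfrac12\big(-y-\rho(x)/2\big)_+ .
\end{align*}
As $\rho(x)\ge1$, this gives $TG(x)\le-\Gamma_0+v/2$. So $T(\rho+G)(x)\le\rho(x)-|h|\le\rho(x)+h+C$.

Suppose that $\rho(x)<R$. We have:
\begin{align*}
(\rho+G-W)(\theta)=\big(\rho(\theta)-\Gamma+\ln q(\theta)\big)_+
\le\Big(y-\frac{1+R}{\delta}\Big)_++e^{-\Gamma/2}q(\theta).
\end{align*}
Since $e^{-\Gamma/2}\le\delta$, the right-hand side has expectation at most $v\delta/4+\delta\|\beta\|_\infty$. Adding the bound on $TW$ concludes.
\end{proof}

\begin{proposition}\label{prop:construction}
Let $\delta$ and $G$ be as in Lemma~\ref{lem:reference}, and let $b$ and $w$ be bounded measurable functions. Set:
\begin{align*}
\eta=\|T(\rho+b+w)-\rho\|_\infty,\qquad \zeta=\|Tw\|_\infty,\qquad s=\sqrt N\,(1+\|G-b\|_\infty).
\end{align*}
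Let $H>0$ satisfy $H\ge\|w\|_\infty$ and $H\ge N\zeta$. Then, for all $K\in\R$ and $t\ge0$:
\begin{align}
\Delta_N(K)\le\max\big\{N\eta,\;N(C+\delta)+2H+t-K\big\}+2s\,e^{-t^2/(2s^2)}+\frac{N^2\zeta^2}{H}. \label{eq:upper}
\end{align}
\end{proposition}

\begin{proof}
We define:
\begin{gather*}
X=\sum_i(\rho+b)(\theta_i)+Nh+K-H,\qquad Y=\sum_i(\rho+G)(\theta_i),\\
S=H\prod_i\Big(1+\frac{w(\theta_i)}{H}\Big),
\end{gather*}
and take the prior:
\begin{align}
\alpha=\frac1Z\exp\big(-\max(X,Y)-S\big). \label{eq:prior}
\end{align}
The Riesz product $S$ is nonnegative, so $0<Z\le\int e^{-Y}\le1$. Hence $K'=K+\ln Z$ is an admissible offset, and by \eqref{eq:basic}:
\begin{align}
\KL(\beta_{\bmu}\|\alpha)-r(\bmu)-K'=\E_{\bmu}\max(X,Y)+\E_{\bmu}S-\big(Nh+K+r(\bmu)\big). \label{eq:error}
\end{align}

Let $S_0=H+\sum_iTw(\mu_i)$, so that $S_0\le2H$. By independence, $\E_{\bmu}S=H\prod_i(1+Tw(\mu_i)/H)$. Expanding this product, we get, with $u=N\zeta/H\le1$:
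\begin{align}
|\E_{\bmu}S-S_0|\le H(e^u-1-u)\le N^2\zeta^2/H. \label{eq:riesz}
\end{align}

Let $V=Y-X-\E_{\bmu}(Y-X)$. Up to a constant, $V$ is the sum of the independent variables $(G-b)(\theta_i)$. Hoeffding's inequality gives $\mathbb{P}(V>z)\le e^{-z^2/(2s^2)}$ for $z\ge0$, so $\E_{\bmu}(V-t)_+\le2se^{-t^2/(2s^2)}$. Since $\max(X,Y)\le X+(\E_{\bmu}(Y-X)+t)_++(V-t)_+$, we obtain:
\begin{align}
\E_{\bmu}X\le\E_{\bmu}\max(X,Y)\le\max(\E_{\bmu}X,\,\E_{\bmu}Y+t)+2se^{-t^2/(2s^2)}. \label{eq:max}
\end{align}

Finally, the definition of $\eta$ and Lemma~\ref{lem:reference} give:
\begin{align*}
\big|\E_{\bmu}X+S_0-(Nh+K+r(\bmu))\big|&\le N\eta,\\
\E_{\bmu}Y+t+S_0-(Nh+K+r(\bmu))&\le N(C+\delta)+2H+t-K.
\end{align*}
With \eqref{eq:riesz} and \eqref{eq:max}, these bound the absolute value of \eqref{eq:error} as claimed.
\end{proof}

\paragraph{The capacity threshold.}
We can now compute the error per parameter in high dimension.

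\begin{theorem}\label{thm:capacity}
Under Assumptions~\ref{as:family} and~\ref{as:penalty}, $\Delta_N(K)\ge NC-K$ for all $N$ and $K$. Moreover, for every $k\in\R$:
\begin{align*}
\lim_{N\to\infty}\frac{\Delta_N(kN)}{N}=\max(C-k,\,0).
\end{align*}
\end{theorem}

\begin{proof}
For the lower bound, we show by induction on $N$ that $\sup_{\bmu}[\KL(\beta_{\bmu}\|\alpha)-r(\bmu)]\ge NC$ for every prior $\alpha$. For $N=1$, this is \eqref{eq:capacity}. For $N>1$, write $\bmu=(\bmu',x)$. Let $\alpha'$ be the marginal density of the first $N-1$ coordinates $\btheta'$, and $\alpha(\cdot|\btheta')$ a conditional density of the last one. By the chain rule and convexity:
\begin{align*}
\KL(\beta_{\bmu}\|\alpha)&=\KL(\beta_{\bmu'}\|\alpha')+\E_{\bmu'}\KL\big(\beta_x\|\alpha(\cdot|\btheta')\big)\\
&\ge\KL(\beta_{\bmu'}\|\alpha')+\KL(\beta_x\|q),
\end{align*}
where $q=\E_{\bmu'}\alpha(\cdot|\btheta')$ does not depend on $x$. Subtract $r(\bmu)$, then take the supremum over $x$ and then over $\bmu'$.

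For the upper bound, fix $\delta\in(0,1]$. As $D_\tau(\rho)\to0$, Lemma~\ref{lem:deconv} provides a bounded $b$ with $\|T(\rho+b)-\rho\|_\infty\le\delta$. Proposition~\ref{prop:construction} with $w=0$, $H=1$ and $t=0$ gives:
\begin{align*}
\Delta_N(kN)\le N\max(\delta,\,C+\delta-k)+O(\sqrt N).
\end{align*}
Divide by $N$, let $N\to\infty$, and then let $\delta\to0$.
\end{proof}

\paragraph{The sharp error above the threshold.}
Our other lower bounds come from the next lemma. For a distribution $\Pi$ on $\R^N$, let $\beta_\Pi=\int\beta_{\bmu}\dd\Pi(\bmu)$.

\begin{lemma}\label{lem:mixtures}
Let $r$ be any penalty on $\R^N$ that is integrable under three distributions $\Pi_0$, $\Pi_1$ and $\Pi_*$. If $|\beta_{\Pi_1}-\beta_{\Pi_0}|\le\kappa\,\beta_{\Pi_*}$ everywhere, then:
\begin{align*}
(2+\kappa)\,\Delta_N(K)\ge\int r\dd(\Pi_1-\Pi_0)-\kappa\Big(K+c_\beta N+\int r\dd\Pi_*\Big).
\end{align*}
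\end{lemma}

\begin{proof}
Let $\alpha=e^{-U}$ realize $r$ with error $\epsilon$ and offset at most $K$. By \eqref{eq:basic}, $U$ is integrable under the three mixtures, and:
\begin{align*}
\int r\dd(\Pi_1-\Pi_0)-2\epsilon&\le\int U\,(\beta_{\Pi_1}-\beta_{\Pi_0})\le\kappa\int|U|\,\beta_{\Pi_*}\\
&\le\kappa\Big(\int r\dd\Pi_*+K+\epsilon+c_\beta N\Big).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\beta=\mathcal{N}(0,\sigma^2)$ and $\rho(x)=ax^2+\lambda|x|^p$, with $a\ge0$, $\lambda>0$ and $0<p\le1$. Fix $k>C$. Then, as $K\to\infty$, uniformly over $1\le N\le K/k$:
\begin{align}
\Delta_N(K)=(1+o(1))\;N\lambda B_p\left(\frac{\sigma}{\sqrt{2\ln K}}\right)^{p}. \label{eq:sharp}
\end{align}
\end{theorem}

\begin{proof}
Dividing $\btheta$ and $\bmu$ by $\sigma$ preserves all divergences and replaces $(a,\lambda)$ by $(a\sigma^2,\lambda\sigma^p)$. So we assume $\sigma=1$. Let $\tau_K=\sqrt{2\ln K}$. All estimates below are uniform over $N\le K/k$.

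\emph{Step 1: upper bound.}
We assign the low frequencies of $\rho$ to $b$ and the high ones to the Riesz product. Let $\tau_1=\tau_K/2$ and $\tau_2=\tau_K-2$. By \eqref{eq:scaling}, there are $g_j\in\mathcal{B}_{\tau_j}$ with:
\begin{align*}
\|g_j-\rho\|_\infty\le(1+1/\tau_K)\,\lambda B_p\tau_j^{-p},\qquad j=1,2.
\end{align*}
For large $K$, Lemma~\ref{lem:deconv} gives $b$ and $w$ such that:
\begin{align*}
T(\rho+b)&=g_1, & \|b\|_\infty&\le c\,\tau_K^2e^{(\tau_K/2+1)^2/2}=K^{1/4+o(1)},\\
Tw&=g_2-g_1, & \|w\|_\infty&\le c\,\tau_K^2e^{(\tau_K-1)^2/2}=o(K).
\end{align*}
In Proposition~\ref{prop:construction}, we thus have $\eta\le(1+o(1))\lambda B_p\tau_K^{-p}$ and $\zeta\le c\tau_K^{-p}$.

Let $\gamma=(1-C/k)/4$, $H=t=\gamma K$ and $\delta=\min(1,\gamma k)$. Both conditions on $H$ hold for large $K$, and:
\begin{align*}
N(C+\delta)+2H+t-K\le K(C/k+4\gamma-1)=0.
\end{align*}
So the first term of \eqref{eq:upper} is $N\eta$. The second is $o(1/K)$, because $s\le K^{3/4+o(1)}$. The third is at most $cN\tau_K^{-2p}$. This proves the upper bound in \eqref{eq:sharp}.

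\emph{Step 2: a test function with only high frequencies.}
Fix $0<B<B_p$. Let $\Psi$ be the space of real Schwartz functions whose Fourier transform has compact support disjoint from $[-1,1]$. We claim that some $\psi\in\Psi$ satisfies:
\begin{align*}
\|\psi\|_1=2,\qquad\int|x|^p\psi(x)\dd x>2B.
\end{align*}
Otherwise, by the Hahn--Banach theorem, there is a real $f\in L^\infty(\R)$ with $\|f\|_\infty\le B$ and $\int(|x|^p-f(x))\psi(x)\dd x=0$ for all $\psi\in\Psi$. The Fourier transform of $|\cdot|^p-f$ is then supported in $[-1,1]$. So this function agrees almost everywhere with an element of $\mathcal{B}_1$, and $B_p\le B$, a contradiction. We fix such a $\psi$. All its moments vanish, since $\F\psi=0$ near $0$.

\emph{Step 3: two close mixtures in dimension one.}
Let $\tau=\tau_K+1$ and $\psi_\tau(x)=\tau\psi(\tau x)$. The positive and negative parts $P_1$ and $P_0$ of $\psi_\tau$ are probability densities, with second moments bounded in $K$, and:
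\begin{align*}
\int\rho\,(P_1-P_0)\ge2\lambda B\tau^{-p}.
\end{align*}
The Fourier transform of $\psi_\tau*\beta$ is $F(\xi)=(\F\psi)(\xi/\tau)\,e^{-\xi^2/2}$. It vanishes on $[-\tau,\tau]$, and $|F|+|F^{(4)}|\le c(1+\xi^4)e^{-\xi^2/2}$. Fourier inversion yields:
\begin{align*}
(1+x^4)\,|(\psi_\tau*\beta)(x)|\le c\,\tau^3e^{-\tau^2/2}.
\end{align*}
Let $P_*$ be the density proportional to $(1+x^4)^{-1}$. It has a finite second moment, and $(1+x^4)\beta_{P_*}(x)$ is bounded away from $0$. Hence $|\beta_{P_1}-\beta_{P_0}|\le\kappa_1\beta_{P_*}$, where:
\begin{align*}
\kappa_1=c\,\tau^3e^{-\tau^2/2},\qquad\text{so that}\qquad K\kappa_1\le c\,\tau^3e^{-\tau_K}=o(\tau^{-p}).
\end{align*}

\emph{Step 4: lower bound in dimension $N$.}
Let $\Pi_0=P_0^{\otimes N}$, $\Pi_1=P_1^{\otimes N}$ and:
\begin{align*}
\Pi_*=\frac1N\sum_{i=1}^NP_1^{\otimes(i-1)}\otimes P_*\otimes P_0^{\otimes(N-i)}.
\end{align*}
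The telescoping identity
\begin{align*}
\beta_{\Pi_1}-\beta_{\Pi_0}=\sum_{i=1}^N\beta_{P_1}^{\otimes(i-1)}\otimes(\beta_{P_1}-\beta_{P_0})\otimes\beta_{P_0}^{\otimes(N-i)}
\end{align*}
shows that Lemma~\ref{lem:mixtures} applies with $\kappa=N\kappa_1=o(1)$. Since $K+c_\beta N+\int r\dd\Pi_*\le cK$, we get:
\begin{align*}
(2+o(1))\,\Delta_N(K)\ge N\big(2\lambda B\tau^{-p}-cK\kappa_1\big)=(2+o(1))\,N\lambda B\tau_K^{-p}.
\end{align*}
As $B<B_p$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}\label{rem:threshold}
At the threshold itself, the order of the error is unchanged. With $\sigma=1$, use Proposition~\ref{prop:construction} with $w=0$, $H=1$, $t=0$, $\delta=N^{-1/6}$, and $b$ obtained as in Step~1 at frequency $\tau=\sqrt{\ln N}-2$. Then $s+N\delta=o(N\tau^{-p})$. For general $\sigma$, this gives:
\begin{align*}
\Delta_N(NC)\le(1+o(1))\,N\lambda B_p\big(\sigma/\sqrt{\ln N}\big)^p.
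\end{align*}
As $\Delta_N$ is nonincreasing, Theorem~\ref{thm:sharp} shows that this is optimal up to a factor $2^{p/2}$.
\end{remark}

\subsection{Product Priors}

By Theorem~\ref{thm:sharp}, $\Delta_N(K)\sim N\Delta_1(K)$: each coordinate is matched as accurately as if the whole offset were spent on it. A product prior has to divide the offset.

\begin{proposition}\label{prop:product}
Under Assumptions~\ref{as:family} and~\ref{as:penalty}, $\Delta_N^\otimes(K)=N\Delta_1(K/N)$. If $\rho\notin C^\infty(\R)$, then $\Delta_1(k)>0$ for every $k\in\R$.
\end{proposition}

\begin{proof}
Tensor powers give $\Delta_N^\otimes(K)\le N\Delta_1(K/N)$. Conversely, let $\alpha_1\otimes\cdots\otimes\alpha_N$ realize $r$ with error $\epsilon$ and offset $K'\le K$. The divergences being finite, each $\alpha_i$ is positive almost everywhere. By H\"older's inequality, $Z=\int\prod_i\alpha_i^{1/N}$ lies in $(0,1]$. The density $\bar\alpha=Z^{-1}\prod_i\alpha_i^{1/N}$ on $\R$ satisfies:
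\begin{align*}
\KL(\beta_x\|\bar\alpha)=\frac1N\sum_i\KL(\beta_x\|\alpha_i)+\ln Z.
\end{align*}
Taking $\bmu=(x,\dots,x)$ shows that it realizes $\rho$ with error $\epsilon/N$ and offset $K'/N+\ln Z\le K/N$.

Now suppose that $\Delta_1(k)=0$, and let $e^{-U_n}$ realize $\rho$ with errors tending to $0$ and offsets at most $k$. Then $TU_n-TU_n(0)\to\rho$ uniformly, and \eqref{eq:basic} gives $T|U_n|(x)\le c(1+x^2)$ for all $n$. The density $\beta$ is bounded away from $0$ on some interval $I$, so $\int_{x+I}|U_n|\le c(1+x^2)$. Summing over translates of $I$ that tile $\R$, we find that $\int|U_n(\theta)|(1+\theta^4)^{-1}\dd\theta$ is bounded in $n$. Since $\beta$ is a Schwartz function, each derivative of $TU_n$ is then locally bounded, uniformly in $n$. By the Arzel\`a--Ascoli theorem, $\rho\in C^\infty(\R)$.
\end{proof}

\section{Examples}\label{sec:examples}

We consider three penalties for the Gaussian family. Informally:
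\begin{itemize}
\item the $\mathcal{L}^1$ penalty is nearly Bayesian with a linear offset, but only for dependent priors;
\item the cosine penalty has an exact prior, but an exponentially small error permits an offset at which all product priors fail;
\item a non-separable norm can remain far from Bayesian at every subexponential offset.
\end{itemize}

\subsection{Gaussian Family with \texorpdfstring{$\mathcal{L}^1$}{L1} Penalty}

\begin{corollary}\label{cor:l1}
Let $\beta=\mathcal{N}(0,\sigma^2)$, $r(\bmu)=\lambda\|\bmu\|_1$ and $k>C$. As $N\to\infty$:
\begin{align*}
\frac{\Delta_N^\otimes(kN)}{N}=\Delta_1(k)>0,\qquad\text{whereas}\qquad
\frac{\Delta_N(kN)}{N}\sim\frac{B_1\lambda\sigma}{\sqrt{2\ln N}}.
\end{align*}
Moreover, the least offset allowing a fixed total error $\epsilon>0$ is:
\begin{align*}
\exp\left((1+o(1))\,\frac{B_1^2\lambda^2\sigma^2N^2}{2\epsilon^2}\right).
\end{align*}
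\end{corollary}

\begin{proof}
The first display is Proposition~\ref{prop:product} and Theorem~\ref{thm:sharp}. For the second, apply Theorem~\ref{thm:sharp} with $\ln K=(1\pm\gamma)B_1^2\lambda^2\sigma^2N^2/(2\epsilon^2)$, for any $\gamma\in(0,1)$, and use the monotonicity of $\Delta_N$.
\end{proof}

So the impossibility result of \citet[Proposition~2]{wco} cannot be improved into a positive gap valid for all offsets. Eqn.~\eqref{eq:sharp} is its optimal quantitative form.

\subsection{Gaussian Family with Cosine Penalty}

\citet[Section~5.5]{wco} study a cosine penalty, used for quantization, and suggest adding weight decay to make its prior proper. Accordingly, let $\beta=\mathcal{N}(0,1)$ and:
\begin{align*}
\rho(x)=ax^2+\lambda(1-\cos\omega x),\qquad a,\lambda>0.
\end{align*}
The bounded function $b(x)=-a-\lambda(e^{\omega^2/2}-1)\cos\omega x$ satisfies $T(\rho+b)=\rho$. So Eqn.~\eqref{eq:exact} holds for the product prior with factors proportional to $e^{-\rho-b}$, which is its only log-tempered solution by their Corollary~1. Let $C_0$ be the capacity for the penalty $ax^2$ alone.

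\begin{corollary}\label{cor:cos}
Fix $k>C_0$. For every large enough $\omega$, there is $c>0$ such that, for all large $N$:
\begin{align*}
\Delta_N(kN)\le e^{-cN},\qquad\text{whereas}\qquad\Delta_N^\otimes(kN)\ge\lambda N/5.
\end{align*}
\end{corollary}

\begin{proof}
Since $\rho(x)\ge ax^2$, we have $C\le C_0<k$. Apply Proposition~\ref{prop:construction} with the above $b$, $w=0$, $H=1$, $\delta=\min(1,(k-C)/3)$ and $t=\delta N$. Then $\eta=\zeta=0$ and $s=O(\sqrt N)$, which gives the first bound.

For the second, use Lemma~\ref{lem:mixtures} in dimension one, with $\Pi_0=\Pi_*=\beta$ and with $\Pi_1$ of density $\beta(x)(1+e^{-\omega^2/2}-\cos\omega x)$. When $x\sim\Pi_0$ and $\theta\sim\beta_x$, the law of $x$ given $\theta$ is $\mathcal{N}(\theta/2,1/2)$. Therefore:
\begin{align*}
\beta_{\Pi_1}(\theta)-\beta_{\Pi_0}(\theta)=\beta_{\Pi_0}(\theta)\big(e^{-\omega^2/2}-e^{-\omega^2/4}\cos(\omega\theta/2)\big),
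\end{align*}
and we can take $\kappa=2e^{-\omega^2/4}$. As $\omega\to\infty$, $\int\rho\dd(\Pi_1-\Pi_0)\to\lambda/2$, while $\int\rho\dd\Pi_*\le a+2\lambda$. So $\Delta_1(k)\ge\lambda/5$ for large $\omega$, and Proposition~\ref{prop:product} concludes.
\end{proof}

\subsection{Gaussian Family with a Non-Separable Norm}\label{sec:norm}

\begin{proposition}\label{prop:norm}
Let $\beta=\mathcal{N}(0,1)$. For all large $N$, there is a norm $r$ on $\R^N$ with $\frac12\|\bmu\|_1\le r(\bmu)\le\|\bmu\|_1$, for which $\Delta_N(K)\ge N/300$ whenever $K\le e^{N/40}$.
\end{proposition}

\begin{proof}
Let $u=1/32$ and $m=\lfloor e^{N/8}/2\rfloor$. Draw $\mathbf{v}_1,\dots,\mathbf{v}_m$ independently and uniformly in $\{-1,1\}^N$, and set:
\begin{align*}
r(\bmu)=\tfrac12\|\bmu\|_1+\tfrac12\max_{j\le m}|\langle\mathbf{v}_j,\bmu\rangle|.
\end{align*}
Let $\Pi_0$ be uniform on $\{-u,u\}^N$, and let $\Pi_1$ be the empirical distribution of the $u\mathbf{v}_j$. Then $\int r\dd\Pi_1=uN$. By the sub-Gaussian maximal inequality, the maximum above has mean at most $u\sqrt{2N\ln(2m)}\le uN/2$ under $\Pi_0$. So, for every draw, $\int r\dd(\Pi_1-\Pi_0)\ge uN/4=N/128$.

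Let $\phi_z$ be the density of $\mathcal{N}(0,zI_N)$, and $F=(\Pi_1-\Pi_0)*\phi_u$. At each point, $F$ is an average of $m$ independent centered variables. Thus:
\begin{align*}
\E\int\frac{F^2}{\phi_u}\le\frac1m\,\E\int\frac{\phi_u(\mathbf{y}-u\mathbf{v}_1)^2}{\phi_u(\mathbf{y})}\dd\mathbf{y}=\frac{e^{uN}}{m}.
\end{align*}
We fix a draw with $\int F^2/\phi_u\le e^{uN}/m$. We have $\beta_{\Pi_1}-\beta_{\Pi_0}=F*\phi_{1-u}$. The Cauchy--Schwarz inequality and the identity $\phi_z^2=(4\pi z)^{-N/2}\phi_{z/2}$ give:
\begin{align*}
(F*\phi_{1-u})^2\le\frac{e^{uN}}{m}\;\phi_u*(\phi_{1-u}^2)
=\frac{e^{uN}}{m}\Big(\frac{1+u}{1-u}\Big)^{N/2}\phi_{1+u}^2 .
\end{align*}
Now $u+\frac12\ln\frac{33}{31}-\frac18<-0.062$. For large $N$, Lemma~\ref{lem:mixtures} therefore applies with $\Pi_*=\mathcal{N}(0,uI_N)$ and $\kappa=e^{-0.03N}$. As $\int r\dd\Pi_*\le N$, it yields $(2+o(1))\Delta_N(e^{N/40})\ge N/128-o(1)$.
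\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Learned covariances.}
Let $\beta=\mathcal{N}(0,\sigma^2)$, and let $\alpha$ realize $r$ with error $\epsilon$ and offset $K'$. For $\bSigma\succeq\sigma^2I$, the Gaussian $\mathcal{N}(\bmu,\bSigma)$ is the mixture of the $\beta_{\bmu+\mathbf{z}}$ with $\mathbf{z}\sim\mathcal{N}(0,\bSigma-\sigma^2I)$. Averaging \eqref{eq:basic} over $\mathbf{z}$ shows that $\KL(\mathcal{N}(\bmu,\bSigma)\|\alpha)-K'$ is within $\epsilon$ of:
\begin{align*}
r_{\bSigma}(\bmu)=\E\,r(\bmu+\mathbf{z})-\tfrac12\ln\det(\bSigma/\sigma^2).
\end{align*}
So both theorems hold unchanged for the penalty $r_{\bSigma}$ when the covariance is learned above the floor $\sigma^2I$.

This smoothing cannot be avoided. Suppose that one prior realizes $\lambda\|\bmu\|_1$ with error $\epsilon$ at two variances $\sigma^2<\sigma'^2$, with any two offsets. Taking $\bSigma=\sigma'^2I$, the function $\lambda(\E\|\bmu+\mathbf{z}\|_1-\|\bmu\|_1)$ is within $2\epsilon$ of a constant. Comparing its value at $0$ with its limit $0$ when all $\mu_i\to\infty$ gives $\epsilon\ge\lambda N\sqrt{(\sigma'^2-\sigma^2)/(8\pi)}$.

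\paragraph{Consequences for the minimizers.}
If $\mathcal{L}$ is $m$-strongly convex, any minimizer of the VI loss with prior $\alpha$ lies within squared distance $4\epsilon/m$ of the minimizer of $\mathcal{L}$, since it is $2\epsilon$-optimal for $\mathcal{L}$. For fixed $m$, the priors of Corollary~\ref{cor:l1} thus reproduce the $\mathcal{L}^1$-penalized solution with a vanishing mean squared difference per coordinate. These priors do not depend on the data.

\paragraph{Limits of the results.}
For $K=NC+o(N)$ with $K\ge NC$, we determine the leading constant only up to the factor $2^{p/2}$ of Remark~\ref{rem:threshold}. Outside the Gaussian family, Theorem~\ref{thm:capacity} gives the threshold but no sharp rate. Finally, the prior \eqref{eq:prior} is designed to show that the lower bounds are tight. We do not control the variance of the Riesz product, and we make no claim about its use in stochastic training.

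\section{Conclusion}

We have measured the distance from a penalty to the set of Bayesian penalties, as a function of the offset. For separable penalties in high dimension, a capacity decides whether this distance is negligible per parameter, and smoothness of the penalty plays no role in that criterion. Above the capacity, the distance for the Gaussian family and the $\mathcal{L}^1$ penalty is given by Bernstein's constant. With an offset linear in the dimension, attaining it requires a prior that couples the parameters, although neither the penalty nor the variational family does.

\begin{thebibliography}{99}

\bibitem[Barron et~al.(2008)]{barron}
Barron, A.~R., Huang, C., Li, J.~Q., and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift for Jorma Rissanen}. Tampere University Press.

\bibitem[Bernstein(1938)]{bernstein}
Bernstein, S.~N. (1938). On the best approximation of $|x|^p$ by polynomials of very high degree. \emph{Izv. Akad. Nauk SSSR}, pages 169--180.

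\bibitem[Cai and Low(2011)]{cailow}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39(2):1012--1041.

\bibitem[Chatterjee and Barron(2014)]{chatterjee}
Chatterjee, S. and Barron, A. (2014). Information theoretic validity of penalized likelihood. arXiv:1401.6714.

\bibitem[Gastpar et~al.(2003)]{gastpar}
Gastpar, M., Rimoldi, B., and Vetterli, M. (2003). To code, or not to code: lossy source-channel communication revisited. \emph{IEEE Transactions on Information Theory}, 49(5):1147--1158.

\bibitem[Gribonval(2011)]{gribonval}
Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? \emph{IEEE Transactions on Signal Processing}, 59(5):2405--2410.

\bibitem[Jacob and Thiery(2015)]{jacob}
Jacob, P.~E. and Thiery, A.~H. (2015). On nonnegative unbiased estimators. \emph{Annals of Statistics}, 43(2):769--784.

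\bibitem[Kab\'an(2007)]{kaban}
Kab\'an, A. (2007). On Bayesian classification with Laplace priors. \emph{Pattern Recognition Letters}, 28(10):1271--1282.

\bibitem[Lepski et~al.(1999)]{lepski}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.

\bibitem[Revers(2018)]{revers}
Revers, M. (2018). Extremal polynomials and entire functions of exponential type. arXiv:1801.05008.

\bibitem[Stefanski and Carroll(1990)]{stefanski}
Stefanski, L.~A. and Carroll, R.~J. (1990). Deconvoluting kernel density estimators. \emph{Statistics}, 21(2):169--184.

\bibitem[Varga and Carpenter(1987)]{varga}
Varga, R.~S. and Carpenter, A.~J. (1987). On a conjecture of S.~Bernstein in approximation theory. \emph{Mathematics of the USSR-Sbornik}, 57(2):547--560.

\bibitem[Wolinski et~al.(2020)]{wco}
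Wolinski, P., Charpiat, G., and Ollivier, Y. (2020). An equivalence between Bayesian priors and penalties in variational inference. arXiv:2002.00178.

\bibitem[Wyner(1975)]{wyner}
Wyner, A.~D. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21(2):163--179.

\bibitem[Zygmund(1959)]{zygmund}
Zygmund, A. (1959). \emph{Trigonometric Series}. Cambridge University Press, second edition.

\end{thebibliography}

\end{document}
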